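# The Smoothed Complexity of Local Search for L1-norm Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze two standard local search methods for L1-norm kernel PCA, the sign iteration of Kim and Klabjan and bit flipping, on arbitrary data perturbed by Gaussian noise. For the linear kernel and every polynomial kernel of fixed degree, both methods stop after polynomially many steps with high probability, in every dimension. For analytic kernels, including the Gaussian kernel, they stop after quasi-polynomially many steps. The exponent of our bound is linear in the degree. For the sign iteration, we show that this growth is necessary and that some analytic kernels require quasi-polynomial time. The analysis also gives a polynomial smoothed bound for local search on squared Euclidean Max-Cut, where the previous bound was exponential in the dimension.

## 1 Introduction

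Principal component analysis (PCA) summarizes data by directions of large spread. Measuring spread with the $L_1$-norm limits the influence of outliers, and a kernel allows the directions to be non-linear. Kim and Klabjan [1] study the combination and show that its first component is obtained by maximizing $c^TKc$ over sign vectors $c$, where $K$ is the kernel matrix. This problem is NP-hard [3], so it is usually attacked by local search.

**Sign iteration.** The algorithm of [1], which extends that of Kwak [2], repeatedly replaces $c$ by $\operatorname{sgn}(Kc)$.

**Bit flipping.** The algorithm of [4] changes one sign at a time while the objective improves. Its output satisfies a stronger optimality condition.

Both methods are fast in experiments. Kim and Klabjan observe that finite termination still permits exponentially many steps, and they prove a linear rate in order to exclude this. However, their rate depends on the instance and can be exponentially close to 1. Exponentially long runs do exist, as Section 6 shows.

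We ask whether long runs survive a small perturbation of the data. The difficulty is that the $n^2$ entries of $K$ are non-linear functions of only $nd$ random numbers. They are strongly dependent, and $K$ may be singular.

Let $\sigma$ be the noise level, and let $N$ bound $n$, $d$, $1/\sigma$ and the scale of the kernel. We prove the following.

1. With high probability, the sign iteration takes $N^{O(r)}$ steps for polynomial kernels of degree $r$. It takes $N^{O(\log N)}$ steps for the Gaussian kernel and quasi-polynomially many for any analytic kernel (Theorems 1 and 2).
2. With high probability, bit flipping takes $N^{O(r)}$ steps for polynomial kernels and quasi-polynomially many for analytic kernels. This holds for every start and pivot rule, and the kernel need not be positive semidefinite (Theorem 3).
3. The sign iteration can require $N^{\Omega(r)}$ steps on perturbed data for kernels of degree $r$, and $N^{\Omega(\log N)}$ steps for analytic kernels (Theorem 4).

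The upper bounds rest on an effective dimension $D$ of the kernel. If many more than $D$ points change sign, they impose more conditions than a function in the feature space can meet. If fewer points change sign, their kernel values retain enough independence to rule out slow progress. The two arguments cover all cases whatever $D$ is, so $D$ does not appear in the bounds.

Section 2 discusses earlier work. Sections 3 and 4 describe the model and the algorithms. Section 5 proves the upper bounds, and Section 6 proves the lower bound.

## 2 Related Work

Linear or finite convergence of L1-norm PCA methods is established in [1], [5], [6], with constants that depend on the instance. The exact algorithm of [3] is exponential in the rank of the data. Our bounds for polynomial kernels are polynomial in the size of the input and the inverse noise level.

Smoothed analysis was introduced by Spielman and Teng [7]. It gives polynomial bounds for the ICP and $k$-means methods [8], [9]. We borrow from these works the distinction between steps that reassign few points and steps that reassign many. For the linear kernel, our treatment of the sign iteration is close to theirs in spirit. For other kernels, sums of feature vectors are no longer Gaussian, and a different argument is needed.

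Bit flipping is the FLIP heuristic for Max-Cut. With independently perturbed edge weights, Etscheid and Röglin [10] prove a quasi-polynomial bound, and Angel, Bubeck, Peres and Wei [11] prove a polynomial bound on complete graphs. We use the subtraction of two flips of one vertex from [10]. From [11] we use minimal dense blocks and the distinction between single and repeated vertices. Their probability estimates rely on independent edges, which our model lacks.

The closest result with perturbed points is also due to Etscheid and Röglin [12]. For squared Euclidean weights, they bound the expected number of flips by $2^{O(d)}\operatorname{poly}(n,1/\sigma)$. Without noise, this problem is PLS-complete [13]. We replace the exponential dependence on $d$ by a polynomial one. Like that of [11], our bound holds with high probability.

## 3 Smoothed Formulation

Let $B$ be the closed unit ball of $\mathbb R^d$. An adversary chooses $\bar a_1,\dots,\bar a_n\in B$, where $n\ge2$. The data are $a_i=\bar a_i+\sigma g_i$, with independent standard Gaussian vectors $g_i$. Given a symmetric kernel $k$, let $K_{ij}=k(a_i,a_j)$ and consider

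$$\underset{c\in\{-1,1\}^n}{\text{maximize}}\quad c^TKc.\tag{1}$$

If $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, then (1) is equivalent to maximizing $\sum_i|\langle\Phi(a_i),x\rangle|$ over unit vectors $x$ [1].

Let $N\ge\max\{n,d,1/\sigma\}$ exceed a sufficiently large absolute constant. We assume throughout that the kernel is normalized as follows.

- The function $k$ and its partial derivatives of order at most two are bounded by $N$ on $B\times B$.
- Some $x,y,y'\in B$ satisfy $|k(x,y)-k(x,y')|\ge1/N$.

We consider two classes of kernels.

**(P)** $k$ is a polynomial of degree at most $r$ in each argument.

**(A)** $k$ extends holomorphically to a neighborhood of $\{(z,w)\in\mathbb C^d\times\mathbb C^d:\|z\|,\|w\|\le20\}$ and is bounded by $N$ on this set.

The linear kernel satisfies (P), as does $2^{-r}(1+x^Ty)^r$ for $N\ge r^2$. The Gaussian kernel $\exp(-\|x-y\|^2/2h^2)$ is normalized and satisfies (A) when

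$$N\ge\max\{h^2,e^{800/h^2}\}.\tag{2}$$

A statement holds *with high probability* if the probability that all $a_i$ lie in $B$ and the statement fails is at most $1/N$. Accordingly, every event estimated in Section 5 tacitly requires the points involved to lie in $B$. This is a choice of scale: after dividing the data by $1+\sigma(\sqrt d+2\sqrt{\log N})$, all points lie in $B$ except with probability $1/N$.

The letter $C$ denotes absolute constants, which we do not optimize. We write $a_S=(a_i)_{i\in S}$, and $\partial_ek$ for the derivative in coordinate $e$ of the second argument.

## 4 Algorithms

Let $H=I-\mathbf 1\mathbf 1^T/n$. For the sign iteration, $k$ is positive semidefinite, and $\hat K$ denotes either $K$ or the centered matrix $HKH$. Correspondingly, $\hat s$ denotes $s$ or $Hs$.

> **Algorithm 1 (sign iteration).** Choose $j$ maximizing $\sum_i|\hat K_{ij}|/\sqrt{\hat K_{jj}}$ and set $c_i=\operatorname{sgn}\hat K_{ij}$. Replace $c$ by $\operatorname{sgn}(\hat Kc)$ until it no longer changes.

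> **Algorithm 2 (bit flipping).** Start from any $c$. While changing one sign strictly increases $c^TKc$, make any such change.

The sign of zero may be chosen arbitrarily. We analyze Algorithm 1 from every *admissible* start, meaning one with $c^T\hat Kc\ge\max_i\hat K_{ii}/N$.

**Proposition 1.** *The start of Algorithm 1 is admissible. A step from $c$ to $c+2s$, where $s\in\{0,\pm1\}^n$ has support $F$, increases the objective by*

$$4\sum_{i\in F}|(\hat Kc)_i|+4\hat s^TK\hat s.\tag{3}$$

*Proof.* By Cauchy–Schwarz and the choice of $j$, the start satisfies

$$\sqrt{c^T\hat Kc}\ge\frac{\sum_i|\hat K_{ij}|}{\sqrt{\hat K_{jj}}}\ge\max_i\sqrt{\hat K_{ii}}.$$

For (3), expand the square and use $s_i(\hat Kc)_i=|(\hat Kc)_i|$ on $F$. ∎

## 5 Convergence Analysis

We first establish probability estimates shared by the two algorithms. We then treat each algorithm in turn.

### 5.1 Small Values

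Call a real function on $B$ or $B\times B$ *tame* if:

- under (P), it is a polynomial of degree at most $2r$;
- under (A), it is holomorphic and bounded by $N^3$ when each argument has complex norm at most 18.

Set $\kappa=N^{-10^4}$. For $0<\theta\le1/N$ and a sufficiently large absolute constant $C_1$, define

$$\Lambda(\theta)=\theta N^{-C_1r}\ \text{ under (P)},\qquad \Lambda(\theta)=\theta^{C_1\log N}\ \text{ under (A)}.$$

The first lemma is a crude estimate of Carbery–Wright type [14], obtained by the usual restriction to rays.

**Lemma 1.** *Let $X$ be a data point or a pair of distinct data points. If $g$ is tame and $\sup|g|\ge\theta$ on its real domain, then $\Pr(|g(X)|\le\Lambda(\theta))\le\kappa$.*

*Proof.* Choose $x_0$ in the domain with $|g(x_0)|\ge\theta$, and write $X=x_0+t\omega$ with $\|\omega\|=1$. Only $t\le3$ matters. Given $\omega$, the density of $t$ has the form

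$$w(t)\propto t^{d'-1}e^{-(t-\mu)^2/2\sigma^2},\qquad d'\in\{d,2d\},\quad|\mu|\le3.$$

Thus $(\log w)'\ge-7N^2$ on $(0,4]$. Integrating over $[t,t+1/(7N^2)]$ gives $w(t)\le20N^2$ for $t\le3$. It therefore suffices to show that

$$E=\{t\in[0,3]:|g(x_0+t\omega)|\le\Lambda(\theta)\}$$

has measure at most $\kappa/(20N^2)$.

Under (P), the Remez inequality [15] states that a polynomial $p$ of degree at most $m$ satisfies $\sup_I|p|\le(4|I|/|E|)^m\sup_E|p|$ for any subset $E$ of positive measure in an interval $I$. Hence $|E|\le12N^{-C_1/2}$.

Under (A), we use Cartan's estimate [16, Ch. I, Thm. 11]. Let $p$ be holomorphic on $|z|\le2eR$, with $p(0)=1$ and $|p|\le M$, and let $0<\eta\le1$. Then $|p|\ge M^{-2-\log(3e/2\eta)}$ on $|z|\le R$, outside discs whose radii sum to at most $4\eta R$. Apply this to $p(t)=g(x_0+t\omega)/g(x_0)$, with $R=3$, $M=\theta^{-4}$ and $\eta=\kappa/(480N^2)$. For large $C_1$, the set $E$ lies in the exceptional discs, so $|E|\le24\eta$. ∎

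**Lemma 2.** *Let $R$ be a set of indices. Let $G$ be a $C^2$ map from $B^R$ to a Hilbert space, with second partial derivatives of norm at most $N^2$. Fix $p\ge1$ and $0<\delta\le1$. Call a point regular if some $p$ columns of the Jacobian there have smallest singular value at least $\delta$. Then*

$$\Pr(a_R\text{ is regular and }\|G(a_R)\|\le\epsilon)\le(N^7\epsilon/\delta^2)^p.$$

*Proof.* Tile the space, which has at most $N^2$ coordinates, by cubes of side $\eta=\delta/N^6$. Consider a cube containing a regular point, and fix the corresponding $p$ coordinates. On the convex intersection of the cube with $B^R$, the matrix of these columns varies by at most $N^5\eta\le\delta/2$ in operator norm. Hence

$$\|G(x)-G(x')\|\ge\delta\|x-x'\|/2$$

for points of this intersection that differ only in the chosen coordinates.

Each such slice of $\{\|G\|\le\epsilon\}$ has diameter at most $4\epsilon/\delta$. The set therefore fills at most a fraction $(4\epsilon/\delta\eta)^p$ of the cube. The logarithm of the Gaussian density varies by at most $3N^4\eta\le1$ on the cube. Summing over cubes proves the claim. ∎

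### 5.2 Effective Dimension

Define the scales

$$\beta=\Lambda(N^{-3})/N^3,\qquad\theta=\Lambda(\beta),\qquad\tau=\theta/N^4,\qquad\lambda=\log_N(1/\tau),$$

$$\delta=\Lambda(\Lambda(\tau)/N),\qquad\epsilon_1=\delta^2N^{-10}\kappa^{16\lambda},\qquad\epsilon_2=\Lambda(\epsilon_1).$$

They satisfy

$$\begin{aligned}&\epsilon_1\ge\epsilon_2\ge N^{-Cr}&&\text{under (P)},\\&\epsilon_1\ge e^{-C\log^5N},\quad\epsilon_2\ge e^{-C\log^6N}&&\text{under (A)}.\end{aligned}\tag{4}$$

The *effective dimension* $D$ is the least dimension of a subspace $V\subset C(B)$ such that every function $\partial_ek(\cdot,y)$, with $y\in B$ and $e\le d$, is within $\tau$ of $V$ in the supremum norm. It is finite by compactness. It is positive because $k$ varies by at least $1/N$. Put

$$m_0=\lceil3D\lambda\rceil,\qquad W=4m_0\le16D\lambda.$$

A *field* is a function $b+\sum_{j=1}^nc_jk(\cdot,y_j)$ with $|b|\le2N^2$, $|c_j|\le2$ and $y_j\in B$. Fields are tame.

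**Lemma 3.** *There is a fixed set $\mathcal N$ of at most $N^{m_0}$ fields such that every field is uniformly within $\theta/2$ of a member of $\mathcal N$.*

*Proof.* Integration along a segment shows that $k(\cdot,y)-k(\cdot,0)$ is within $\sqrt d\,\tau$ of $V$. Every field is therefore within $\theta/8$ of $V+\operatorname{span}\{1,k(\cdot,0)\}$, a space of dimension at most $3D$.

Take a maximal $\theta/2$-separated set of fields. Their approximants in this space are $\theta/4$-separated and have norm at most $5N^2$. By a volume comparison, there are at most $(1+40N^2/\theta)^{3D}\le\tau^{-3D}\le N^{m_0}$ of them. ∎

Lemma 3 uses the fact that dimension $D$ suffices. The next result, our main estimate, uses the fact that no smaller dimension does.

**Proposition 2.** *Let $L=\{v_1,\dots,v_q\}$ and $R=\{j_1,\dots,j_q\}$ be disjoint sets of $q$ indices, where $1\le q\le W$. Let $u$ be a fixed $L\times R$ matrix with $|u_{vj}|\le2$ and $|u_{v_lj_l}|\ge1/N$ for all $l$. Define*

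$$Q(a_L)=\sup_{z\in\mathbb R^L}\Pr\Big(\big|z_v+\sum_{j\in R}u_{vj}k(a_v,a_j)\big|\le\epsilon_1\text{ for all }v\in L\ \Big|\ a_L\Big).$$

*Then $\mathbb E\,Q\le\kappa^{q/3}$.*

*Proof.* The Jacobian of the system with respect to $a_R$ is

$$J_{v,(j,e)}=u_{vj}\,\partial_ek(a_v,a_j),$$

which does not depend on $z$. Following the maximal-volume principle [17], choose a square submatrix $M$, of any size $p\ge0$, that maximizes $|\det M|/\delta^p$. The empty determinant is 1. Comparing $M$ with submatrices of sizes $p-1$, $p$ and $p+1$ gives three properties.

1. The entries of $M^{-1}$ have modulus at most $1/\delta$.
2. If $\alpha$ is a column of $J$ restricted to the rows of $M$, then $\|M^{-1}\alpha\|_\infty\le1$.
3. The entries of the Schur complement of $M$ in $J$ have modulus at most $\delta$.

Let $p_0=\min\{D,\lceil q/4\rceil\}$, so that $p_0\ge q/(16\lambda)$.

*Large rank.* If $p\ge p_0$, property 1 gives $p_0$ columns of $J$ with smallest singular value at least $\delta/N$. By Lemma 2, for every $a_L$ and $z$, the probability that $p\ge p_0$ and the system holds is at most

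$$(N^{10}\epsilon_1/\delta^2)^{p_0}\le\kappa^q.$$

*Small rank.* If $p<p_0$, then $p<D$ and $p<q/4$. Fix the rows and columns of $M$, which can be done in at most $N^q$ ways. Call a pair $(v_l,j_l)$ *free* if $M$ uses neither row $v_l$ nor any column of $j_l$. More than $q/2$ pairs are free. Condition on the points of the other pairs, which determine $M$.

The functions $\partial_{e'}k(\cdot,a_{j'})$, indexed by the columns $(j',e')$ of $M$, span a space of dimension less than $D$. Hence some $\partial_ek(\cdot,y_0)$ is farther than $\tau$ from this space. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $B$, of total variation 1, that annihilates the space and for which

$$\phi(y)=\int\partial_ek(x,y)\,d\nu(x)$$

satisfies $\phi(y_0)>\tau$. The function $\phi$ is tame. Under (A), this follows from Cauchy's estimate.

Consider a free pair $(v,j)$. By Lemma 1, $|\phi(a_j)|>\Lambda(\tau)$ except with probability $\kappa$. Fix such an $a_j$. It determines $w=M^{-1}\alpha$ for the column $(j,e)$. The Schur complement entry in row $v$ and this column is $\psi(a_v)$, where

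$$\psi(x)=u_{vj}\,\partial_ek(x,a_j)-\sum_{(j',e')}w_{(j',e')}\,u_{vj'}\,\partial_{e'}k(x,a_{j'}).$$

If property 2 holds for this column, then $\psi$ is tame. Moreover,

$$\sup|\psi|\ge\Big|\int\psi\,d\nu\Big|=|u_{vj}\phi(a_j)|\ge\Lambda(\tau)/N.$$

Lemma 1 now gives $\Pr(|\psi(a_v)|\le\delta)\le\kappa$.

Thus properties 2 and 3 force each free pair into an event of conditional probability at most $2\kappa$ that involves no other free pair. By independence, $\Pr(p<p_0)\le N^q(2\kappa)^{q/2}$. Adding the two cases gives $\mathbb E\,Q\le\kappa^q+N^q(2\kappa)^{q/2}\le\kappa^{q/3}$. ∎

Because of the supremum, the offsets $z_v$ may depend on all points outside $R$.

**Lemma 4.** *Except with probability $N^{-2}$, the following statements hold.*

*(a) For all disjoint $L,R$ of size $q\le W$ and all $s\in\{\pm1\}^R$, the matrix $u_{vj}=s_j$ has $Q(a_L)\le\kappa^{q/4}$.*

*(b) Every non-zero $s\in\{0,\pm1\}^n$ with at most $W$ non-zero entries has $\|Ks\|_\infty>\epsilon_1$. If $s$ is not constant, then also $\|KHs\|_\infty>\epsilon_1$.*

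*(c) No field $f$ with $\sup|f|\ge2\beta$ has $|f(a_i)|\le\theta/2$ for $m_0$ distinct indices $i$.*

*Proof.* (a) There are at most $(2N^2)^q$ choices. By Markov's inequality, each fails with probability at most $\kappa^{q/12}$.

(b) Let $s$ have $m$ non-zero entries, and put $q=\max\{1,\lfloor m/2\rfloor\}\ge m/3$. Take $q$ indices of the support as $R$ and any $q$ other indices as $L$. On $R$, the entries of $s$ have modulus in $[1/N,2]$, and so do those of $Hs$ if $s$ is not constant. By Proposition 2, each inequality fails with probability at most $\kappa^{m/9}$. There are at most $(2N)^m$ choices of $s$.

(c) Such an $f$ yields $g\in\mathcal N$ with $\sup|g|\ge\beta$ and $|g(a_i)|\le\theta$ for $m_0$ indices. By Lemma 1, this has probability at most $N^{2m_0}\kappa^{m_0}$.

Summing these bounds proves the lemma. ∎

### 5.3 Sign Iteration

**Theorem 1.** *Let $k$ be positive semidefinite. With high probability, from every admissible start, Algorithm 1 stops within $N^{Cr}$ steps under (P) and within $\exp(C\log^5N)$ steps under (A).*

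*Proof.* The function $\|\Phi(y)-\Phi(y')\|^2$ is tame. By the normalization and Cauchy–Schwarz, its supremum is at least $N^{-3}$. Applying Lemma 1 to $(a_1,a_2)$ gives $\max_i\hat K_{ii}\ge\Lambda(N^{-3})/4$, except with probability $\kappa$. Assume this and the conclusions of Lemma 4.

Consider a step from $c$ to $c+2s$, with support $F\ne\emptyset$. We have $(\hat Kc)_i=f(a_i)$ for a field $f$. The objective never decreases, so

$$\sup|f|\ge c^T\hat Kc/n\ge2\beta.$$

In the centered case $s$ is not constant, since otherwise $c=\pm\mathbf1$ and the objective is zero.

If $|F|\ge m_0$, then (3) and Lemma 4(c) give a gain of at least $2\theta$. Otherwise, Lemma 4(b) and Cauchy–Schwarz give

$$\hat s^TK\hat s\ge\frac{\|K\hat s\|_\infty^2}{\max_iK_{ii}}\ge\frac{\epsilon_1^2}{N}.$$

In both cases the gain is at least $4\epsilon_1^2/N$. The objective is at most $4N^3$, so the result follows from (4). ∎

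For the Gaussian kernel we can do better, because independence of the feature vectors implies independence of their derivatives.

**Theorem 2.** *For the Gaussian kernel under (2), with high probability, Algorithm 1 stops within $N^{C\log N}$ steps from every admissible start.*

*Proof.* Except with probability $N^{-3}$, we have $\|a_1-a_2\|\ge N^{-4}$. Then $\max_i\hat K_{ii}\ge N^{-9}/8$, and the field of every iterate has $\sup|f|\ge N^{-12}$. Write

$$\gamma=\Lambda(N^{-12})=N^{-\mu},\qquad\mu=O(\log N).$$

It suffices to exclude a step with gain at most $\gamma^{50}$.

Let such a step have support $F$ of size $m$. Choose $I\subseteq F$ maximizing $\det(K_{II})/\gamma^{4|I|}$. Since $K_{ii}=1$, the set $I$ is not empty. Let $S$ be the span of the vectors $\Phi(a_i)$, $i\in I$. By maximality, each of these vectors is at least $\gamma^2$ from the span of the others, and each $\Phi(a_j)$ with $j\in F\setminus I$ is within $\gamma^2$ of $S$.

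*Case $|I|\le m/\mu$.* Fix $F$, $I$ and $a_I$. Every field has the form $b+\langle y,\Phi(\cdot)\rangle$ with $\|y\|\le2N$. Let $P_S$ be the projection onto $S$, and partition the possible pairs $(b,P_Sy)$ into at most $\gamma^{-3(|I|+1)}\le N^{6m}$ cells of diameter $\gamma^2$. From each cell that contains a field with supremum at least $N^{-12}$, select one such field.

The selected field $g$ in the cell of $f$ satisfies

$$|g(a_j)|\le\gamma^{50}+(2+4N)\gamma^2\le\gamma\qquad(j\in F\setminus I).$$

By Lemma 1, this case has probability at most $(2N)^mN^{6m}\kappa^{m/2}$.

*Case $|I|>m/\mu$.* Realize $\Phi(x)$ as the function $\xi\mapsto e^{\mathrm i\,x^T\xi/h}$ in $L^2$ of the standard Gaussian measure. For a unit vector $w\in\mathbb R^I$, let $g=\sum_iw_i\Phi(a_i)$. Then $\|g\|^2\ge\gamma^4/N$, and $|g|^2\le N$ pointwise. Splitting the integral at $|\xi_1|=\gamma^5$ gives

$$\|g\|^2\le\gamma^5N+\gamma^{-10}\|\xi_1g\|^2.$$

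It follows that $\|\sum_iw_i\,\partial_1\Phi(a_i)\|=\|\xi_1g\|/h\ge\gamma^8$.

Fix $s$ and the points outside $F$, and put $G(a_F)=\sum_j\hat s_j\Phi(a_j)$. Since $|\hat s_i|\ge1/N$ on $F$, the Jacobian has $\lceil m/\mu\rceil$ columns with smallest singular value at least $\gamma^9$. By (3), $\|G\|\le\gamma^{25}$. Lemma 2 bounds the probability by $(N^7\gamma^7)^{m/\mu}\le N^{-6m}$, and there are at most $(2N)^m$ choices of $s$.

Summing both cases over $m$ completes the proof. ∎

### 5.4 Bit Flipping

Flipping index $v$ changes the objective by $-4c_v\sum_{j\ne v}c_jK_{vj}$. Call the flip *slow* if

$$\Big|\sum_{j\ne v}c_jK_{vj}\Big|\le\epsilon_2.\tag{5}$$

A single flip can be slow, so we study *blocks* of consecutive flips. Suppose $v$ makes two slow flips, from states $c$ and $c'$. Put $u_j=(c'_j-c_j)/2$ for $j\ne v$, and $u_v=0$. Then

$$\Big|\sum_ju_jk(a_v,a_j)\Big|\le\epsilon_2.\tag{6}$$

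For $j\ne v$, the coefficient $u_j$ is non-zero exactly when $j$ flips an odd number of times in between. If the two flips are successive flips of $v$, then $u\ne0$, since a run never revisits a state.

An index is *single* if it occurs once in a block, and *repeated* if it occurs more often. A block of length $\ell\ge1$ is *dense* if it has at most $3\ell/4$ distinct indices. It is *critical* if it is dense and no proper sub-block is.

**Lemma 5.** *Suppose a critical block of length $\ell$ has $m<\ell/100$ repeated indices. Then it contains disjoint intervals $I$, each with a set $L_I$ of repeated indices and a set $R_I$ of single indices occurring in $I$, such that:*

- *$|L_I|=|R_I|$ and $\sum_I|R_I|\ge\ell/100$;*
- *every $v\in L_I$ occurs before $I$, and again in $I$ after all of $R_I$.*

*Proof.* Throughout, single and repeated refer to the whole block. Scan from the right. At the last uncovered position holding a repeated index, take the shortest interval ending there in which at least a quarter of the positions hold single indices. Continue to its left. If no such interval exists, stop and discard the remaining prefix.

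By criticality, the number of distinct indices in any prefix is at least half its length. Fewer than a quarter of the positions in the discarded prefix are single, so its length is at most $4m$. By density, at least $\ell/4$ positions hold repeated indices. Hence $\sum_I|I|\ge\ell/4-4m$.

Each $I$ has length at least two. Let $I'$ consist of its last $\lfloor|I|/2\rfloor$ positions. By minimality, $I'$ holds fewer than $|I'|/4$ single indices, so $I\setminus I'$ holds at least $|I|/8$. Since $I'$ is not dense, it holds more than $|I'|/2\ge|I|/6$ distinct repeated indices.

Delete those repeated indices whose first occurrence lies in $I$. This removes at most $m$ indices over all intervals. Choose $L_I$ from the remaining ones and $R_I$ from the single indices of $I\setminus I'$, with the largest possible common size. Then

$$\sum_I|R_I|\ge\frac{\ell/4-4m}{8}-m\ge\frac{\ell}{100}.\qquad∎$$

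**Theorem 3.** *Let $k$ be symmetric. With high probability, every run of Algorithm 2 stops within $N^{Cr}$ flips under (P) and within $\exp(C\log^6N)$ flips under (A).*

*Proof.* We show that no $\min\{W,2n\}$ consecutive flips are all slow. Label a block by its indices and their initial signs. There are at most $(2N)^\ell$ labels of length $\ell$, and the label determines every vector $u$ in (6).

A block of length $2n$ is always dense. It therefore suffices to exclude slow non-dense blocks of length $W$ and slow critical blocks of length at most $W$. We estimate their probabilities intersected with the event of Lemma 4.

*Non-dense blocks.* Divide the block into $2m_0$ adjacent pairs of positions. More than $m_0$ pairs consist of two first occurrences.

Let $c$ be the state at the start of the block, and approximate the field $\sum_ic_ik(\cdot,a_i)$ by $g\in\mathcal N$. Consider a pair of first occurrences, $j$ followed by $v$. Let $O$ be the set of indices flipped an odd number of times before the pair. By (5), the function

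$$g(x)-c_vk(x,x)-2c_jk(x,y)-2\sum_{i\in O}c_ik(x,a_i)$$

has modulus at most $\theta$ at $(x,y)=(a_v,a_j)$. It is tame. Its supremum is at least $1/N$, because its dependence on $y$ alone makes it vary by $2/N$.

Fix $g$ and the label, and reveal the points in order of first occurrence. By Lemma 1, each such pair contributes a factor $\kappa$. The total probability is at most $N^{m_0}(2N)^{4m_0}\kappa^{m_0}$.

*Critical blocks with few repeated indices.* Fix a label of length $\ell$ with $m<\ell/100$ repeated indices, and apply Lemma 5. For $v\in L_I$, form (6) from the two occurrences provided there. Each $j\in R_I$ has coefficient $-c_j$, where $c$ is the initial state. Single indices of later intervals have coefficient zero.

Condition on all points outside $\bigcup_IR_I$, which include every $a_{L_I}$. Then reveal the sets $R_I$ from left to right. By Lemma 4(a), the probability is at most

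$$\prod_I\kappa^{|R_I|/4}\le\kappa^{\ell/400}.$$

*Critical blocks with many repeated indices.* Now let $m\ge\ell/100$. For each repeated $v$, two successive flips give a non-zero vector $u^{(v)}$ in (6). Choose a maximal family of disjoint pairs $(v,j)$ with $v$ repeated and $u^{(v)}_j\ne0$. Let $q$ be its size and $Z$ the set of its $2q$ indices.

If $q\ge m/4$, Proposition 2 bounds the probability by $\kappa^{m/12}\le\kappa^{\ell/1200}$.

Otherwise, at least $m/2$ repeated indices $v$ lie outside $Z$. By maximality, each of their vectors $u^{(v)}$ is supported in $Z$. Thus $a_Z$ determines the fields $f_v=\sum_ju^{(v)}_jk(\cdot,a_j)$, and Lemma 4(b) requires $\sup|f_v|>\epsilon_1$. Given such an $a_Z$, the events $|f_v(a_v)|\le\epsilon_2$ are independent. By Lemma 1, they all occur with probability at most $\kappa^{m/2}$.

Critical blocks therefore contribute at most $\sum_{\ell\ge1}(2N)^\ell\kappa^{\ell/1200}\le N^{-6}$. So, with high probability, every $2n$ consecutive flips gain at least $4\epsilon_2$. The objective lies in $[-N^3,N^3]$, and the result follows from (4). ∎

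**Corollary 1.** *Let $\sigma\le1$ and $0<\alpha<1$. With probability at least $1-\alpha$, each of the following stops within $(nd/\sigma\alpha)^C$ steps: Algorithms 1 and 2 for L1-norm PCA with the linear kernel, and every run of FLIP for Max-Cut with weights $\|a_i-a_j\|^2$.*

*Proof.* For $k(x,y)=-\|x-y\|^2$, the objective (1) is four times the cut weight minus a constant. Both kernels are homogeneous, so the rescaling in Section 3 changes no run. It increases $1/\sigma$ only polynomially. Apply Theorems 1 and 3 with $N$ a sufficiently large fixed power of $nd/\sigma\alpha$. ∎

## 6 Lower Bound

We first construct a long run with an explicit margin. Each level of the construction runs the level below it twice, an idea used for threshold networks by Goles and Olivos [18] and for $k$-means by Vattani [19].

**Lemma 6.** *Let $q\ge1$, $n=6q+2$ and $\Gamma=10^6$. There is a positive definite $n\times n$ matrix $A$, with $\max|A_{ij}|=A_{00}=\Gamma^{2q+6}$, such that Algorithm 1 takes at least $2^q$ steps on every symmetric matrix within $1/(2n)$ of $A$ in each entry.*

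*Proof.* Take binary variables $z$ and $u_{l,i}$, for $1\le l\le q$ and $1\le i\le6$. Use the conventions $u_{l,0}=u_{0,6}=1$ and $u_{l,7}=0$. Define

$$x_q=z,\qquad x_l=u_{l+1,1}-u_{l+1,3}+u_{l+1,4}-u_{l+1,6}\quad(l<q).$$

Let $t_{l,i}=(u_{l-1,6}-\frac12)/\Gamma$ for $i\in\{2,5\}$, and $t_{l,i}=2$ otherwise. Consider the quadratic function

$$E=\tfrac12\Gamma^{q+1}z^2+\sum_{l,i}\Gamma^lu_{l,i}\big(7u_{l,i}+50(x_l-1)+6(u_{l,i-1}-1)+t_{l,i}\big).$$

On the unit cube,

$$\Gamma^{-l}\frac{\partial E}{\partial u_{l,i}}=14u_{l,i}+50(x_l-1)+6(u_{l,i-1}-1)+6u_{l,i+1}+t_{l,i}+e_{l,i},\tag{7}$$

where $e_{l,i}=0$ for $i\in\{2,5\}$ and $-1\le e_{l,i}\le3$ otherwise.

Update all variables simultaneously, setting each to 1 exactly when its partial derivative is positive. Suppose $z=1$ and every level is a string of ones followed by zeros. Then $x_l\in\{0,1\}$ and $z$ remains 1. Formula (7) gives two rules, which preserve this form.

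- If $x_l=0$, level $l$ becomes zero.
- If $x_l=1$, its first zero becomes one, except that positions 2 and 5 wait until $u_{l-1,6}=1$.

In these states, every partial derivative has modulus at least $1/2$.

Let $T_0=0$ and $T_l=2T_{l-1}+6$. We claim that if levels $1,\dots,l$ are zero and $x_l$ stays at 1, then level $l$ fills in $T_l$ steps, and one step later all lower levels are zero. This is clear for $l=1$.

For $l>1$, position 1 turns on and starts level $l-1$, which fills in $T_{l-1}$ steps. Positions 2, 3 and 4 then turn on in three steps. During the last of these, level $l-1$ is cleared, and it starts again. After $T_{l-1}$ further steps, positions 5 and 6 turn on, and the next step clears level $l-1$. This proves the claim. The run from $z=1$, $u=0$ therefore lasts at least $T_q\ge2^q$ steps.

Let $M$ be the Hessian of $E$. Scale its rows and columns of level $l$ by $\Gamma^{-l/2}$, regarding $z$ as level $q+1$. Each row of a variable $u_{l,i}$ then has diagonal entry 14 and absolute off-diagonal sum at most 12.6. For $z$, these numbers are 1 and 0.3. Hence $M\succeq I$. Put

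$$b=2\nabla E(\tfrac12\mathbf 1),\qquad A=\begin{pmatrix}\Gamma^{2q+6}&b^T\\ b&M\end{pmatrix}.$$

Both $\|b\|_1$ and the absolute sum of each column other than column 0 are at most $\Gamma^{q+2}$. Thus $A$ is positive definite, the initialization selects column 0, and $c_0$ remains 1.

By (7), $b$ is negative on the variables $u$, and it is positive on $z$. Identify each binary variable with $(1+c_i)/2$. The start is then $z=1$, $u=0$, and $(Ac)_i=2\partial_iE$ for $i\ne0$. Algorithm 1 consequently follows the run above. Every comparison it makes has margin at least 1, so the permitted perturbation does not change the run. ∎

We now choose a kernel that is flat near the data, so that the noise cannot disturb this run.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all large $N$ and all integers $1\le r\le c\log N$, there are a normalized positive semidefinite kernel satisfying both (P) and (A), and an instance with $\sigma=1/N$, such that with probability at least $1-1/N$ the data lie in $B$ and Algorithm 1 takes at least $N^{cr}$ steps on $K$.*

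*Proof.* Take $A$ from Lemma 6 with $q=\lfloor c'r\log N\rfloor$, where $c'>0$ is a small constant. Let $d=n$, and let $\bar a_i$ be half the $i$th coordinate vector. With $t=\lceil r/2\rceil$, define

$$\chi(x)=\sum_{j=t}^{2t-1}\binom{2t-1}{j}(2x)^j(1-2x)^{2t-1-j},\qquad k(x,y)=\frac1{A_{00}}\sum_{i,j}A_{ij}\chi(x_i)\chi(y_j).$$

This kernel is positive semidefinite and has degree at most $r$ in each argument. On the complex balls in (A), it is bounded by $n^281^{4t}$, which is at most $N$ for small $c$. Cauchy's estimate bounds its derivatives on $B\times B$. Also, $k(\bar a_0,\bar a_0)=1$ and $k(\bar a_0,0)=0$, so it is normalized.

We have $\chi(\frac12-x)=1-\chi(x)$, and $|\chi(x)|\le(18|x|)^t$ for $|x|\le\frac12$. With probability at least $1-1/N$, every noise coordinate has modulus at most $N^{-1/2}$. Then the data lie in $B$, and applying $\chi$ to the coordinates of $a_i$ gives the $i$th coordinate vector up to an error of $N^{-r/8}$ in each entry. Hence

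$$|A_{00}K_{ij}-A_{ij}|\le3n^2\Gamma^{2q+6}N^{-r/8}\le\frac1{2n}$$

for small $c'$. Scaling the matrix does not affect Algorithm 1, so Lemma 6 gives at least $2^q\ge N^{cr}$ steps. ∎

Taking $r=\lfloor c\log N\rfloor$ shows that no polynomial bound holds for the whole class (A).

## 7 Conclusion

A small perturbation of the data makes the sign iteration and bit flipping polynomial in every dimension for polynomial kernels of fixed degree, and quasi-polynomial for analytic kernels. For the sign iteration, the worst smoothed complexity over kernels of degree $r\le c\log N$ is $N^{\Theta(r)}$.

The bounds have large constants and hold with high probability rather than in expectation. They concern a kernel fixed before the noise is drawn, with empirical centering also allowed for the sign iteration. They do not cover deflation along components computed from the same sample. Finally, the kernel in Theorem 4 is built for the purpose, and whether the Gaussian kernel itself admits a polynomial bound remains open.

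## References

[1] C. Kim and D. Klabjan, "A simple and fast algorithm for L1-norm kernel PCA," arXiv:1709.10152.

[2] N. Kwak, "Principal component analysis based on L1-norm maximization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2008.

[3] P. P. Markopoulos, G. N. Karystinos, and D. A. Pados, "Optimal algorithms for $L_1$-subspace signal processing," arXiv:1405.6785.

[4] P. P. Markopoulos, S. Kundu, S. Chamadia, and D. A. Pados, "Efficient L1-norm principal-component analysis via bit flipping," arXiv:1610.01959.

[5] P. Wang, H. Liu, and A. M.-C. So, "Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis," arXiv:2107.07107.

[6] Y. Yang, "On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA," arXiv:2302.07712.

[7] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

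[8] D. Arthur and S. Vassilvitskii, "Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method," *SIAM J. Comput.*, 2009.

[9] D. Arthur, B. Manthey, and H. Röglin, "Smoothed analysis of the k-means method," *J. ACM*, 2011.

[10] M. Etscheid and H. Röglin, "Smoothed analysis of local search for the maximum-cut problem," *ACM Trans. Algorithms*, 2017.

[11] O. Angel, S. Bubeck, Y. Peres, and F. Wei, "Local max-cut in smoothed polynomial time," *Proc. STOC*, 2017.

[12] M. Etscheid and H. Röglin, "Smoothed analysis of the squared Euclidean maximum-cut problem," *Proc. ESA*, 2015.

[13] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer, "Complexity of local search for Euclidean clustering problems," arXiv:2312.14916.

[14] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

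[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995, Sec. 5.1.

[16] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1980.

[17] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.* 280, 2001.

[18] E. Goles and J. Olivos, "The convergence of symmetric threshold automata," *Information and Control*, 1981.

[19] A. Vattani, "k-means requires exponentially many iterations even in the plane," *Discrete Comput. Geom.*, 2011.
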